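# Reward-Free Offline RL at the Cost of a Single Reward: Distributional Robustness Beyond Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offline reinforcement learning (RL) dataset is often used for many reward functions, some chosen after the data have been seen. Distributionally robust methods support this use, because their uncertainty set does not involve the reward. Their sample complexity, however, is quadratic in the number of states $S$, while a single reward needs only linearly many samples. We show that the extra factor is caused by dynamic programming and can be removed. We construct a non-rectangular confidence set for the model and an algorithm based on linear programming. With $O\big(C(S\log A+\log\frac1\delta)/((1-\gamma)^3\epsilon^2)\big)$ samples, it competes with every deterministic policy of concentrability $C$, for all rewards simultaneously. This is optimal up to the factor $\log A$, where $A$ is the number of actions. We then prove that every algorithm obeying Bellman's principle of optimality needs $\Omega(S/\log S)$ times more samples once the horizon exceeds $\log_2S$. Every rectangular confidence set needs $\Omega(S)$ times more, even for one fixed reward.

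## 1 Introduction

Offline RL asks for a good policy from a fixed collection of transitions. Since the data cover only part of the state-action space, the usual benchmark is a policy whose occupancy measure is at most $C$ times the data distribution. For one reward function, this *single-policy concentrability* problem is well understood. Write $H=1/(1-\gamma)$. Pessimistic value iteration needs $\widetilde O(SCH^3/\epsilon^2)$ samples, which is minimax optimal (Rashidinejad et al., 2021; Li et al., 2024a).

The reward is often not fixed in advance. Reward design, inverse RL and constrained RL all revise it in response to policies computed from the same data. They call for a *reward-free* guarantee, which holds for all rewards on a single high-probability event (Jin et al., 2020). The standard way to obtain one is to enlarge every confidence interval by $\sqrt S$ (Li et al., 2024b; Ridel and Cohen, 2026). This multiplies the sample complexity by $S$.

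### 1.1 Motivation: Why Go Beyond Dynamic Programming?

Panaganti et al. (2023) proposed distributionally robust Q-iteration (DRQI) for offline RL. It surrounds each estimated transition row with a ball that contains the true row, and plans against the product of these balls. The balls do not involve the reward, so their argument is reward-free. It gives $\widetilde O(S^2CH^4/\epsilon^2)$ samples.

They expected sharper concentration arguments to improve this bound. In discussing Wang et al. (2023), they also observed that a total variation ball must pay a factor $S$ to contain the true row. They keep the product structure, called rectangularity, because robust planning without it is NP-hard in general (Wiesemann et al., 2013).

The second factor of $S$ thus has three possible causes: handling all rewards, containing the true model, and planning state by state. This leads us to ask:

> *Can one confidence set for the model yield minimax optimal policies for all rewards, in polynomial time? Can dynamic programming do so?*

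We show that the answers are yes and no. Only the third cause costs a factor of $S$.

| Method | Type | Rewards | Samples $\times\,\epsilon^2$ |
|---|---|---|---|
| Li et al. (2024a) | reward pessimism | one | $SCH^3$ |
| Uehara and Sun (2022) | model pessimism, oracle-based | all | $S^2ACH^4$ |
| Panaganti et al. (2023) | rectangular set | all | $S^2CH^4$ |
| **Theorem 1** | coupled set, linear programs | all | $SCH^3$ |
| **Theorem 2(a)**, lower bound | any algorithm | all | $SCH^3$ |
| **Theorem 2(b)**, lower bound | Bellman's principle, $H\ge\log_2S$ | all | $S^2CH^3$ |
| **Theorem 2(c)**, lower bound | any rectangular confidence set | one | $S^2CH^3$ |

*Table 1: Tabular offline RL, with logarithms omitted. An earlier result is marked "all" when its concentration event does not involve the reward.*

### 1.2 Comparisons and Contributions

Yin and Wang (2021) study reward-free offline RL under uniform coverage. Their bound scales as $S$ divided by the smallest visitation probability. The closest antecedent of our concentration bound is due to Al-Marjani et al. (2023). In online exploration, they control the evaluation error for all rewards and deterministic policies while paying for the covering of value functions only once. Their inequality is of Hoeffding type and involves the true occupancy measure. Our problem requires a penalty that can be computed and optimized under partial coverage, with the optimal dependence on $H$.

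Linear programs with bounded density ratios were used for a single reward by Zhan et al. (2022) and Ozdaglar et al. (2023). Voloshin et al. (2021) test a model against pairs of weight and value functions. Mannor et al. (2012) argued that rectangular sets are too conservative. Xie et al. (2021) and Zanette et al. (2021) improved upper bounds for linear models by being pessimistic only at the initial state. We know of no earlier result showing that all dynamic programming methods are polynomially suboptimal in tabular MDPs.

**Our Contributions:** (i) We determine the sample complexity of reward-free offline RL under single-policy concentrability, up to a universal constant and a factor $\log A$. Our algorithm runs in polynomial time, does not know $C$, and has no burn-in cost. Its guarantee extends to all Lipschitz functions of the occupancy measure.

(ii) We prove that Bellman's principle costs a factor $S/\log S$, whatever bonuses or radii are used.

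(iii) We prove that the best rectangular confidence sets have sample complexity of order $S^2CH^3/\epsilon^2$ for fixed $A$ and $\delta$. Thus the horizon gap left by Panaganti et al. (2023) can be closed within their framework, but the gap in $S$ cannot.

These are minimax statements for a given $C$. They agree with the $S^2A$ lower bound of Jin et al. (2020), because covering every policy can require $C$ of order $SA$. We do not obtain the smaller, clipped coefficient that Li et al. (2024a) allow for a single reward.

## 2 Preliminaries

**Notations:** We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$, $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$. For $q\in\mathbb R_+^{\mathcal X}$, let $q(s)=\sum_aq(s,a)$, and let $q(B)=\sum_{x\in B}q(x)$ for $B\subseteq\mathcal X$. For a distribution $p$ on $\mathcal S$, the mean and variance of $V$ are $pV$ and $\mathrm{Var}_p(V)$. We set $0/0=0$.

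**Markov Decision Process (MDP):** The true model is $P^o$, the initial distribution is $d_0$, and rewards are functions $r:\mathcal X\to[0,1]$. Policies are stationary and may be randomized. The normalized occupancy measure of $\pi$ in a model $P$ satisfies $d^\pi_P(s,a)=d^\pi_P(s)\pi(a|s)$ and
$$d^\pi_P(s)=(1-\gamma)d_0(s)+\gamma\sum_xd^\pi_P(x)P_x(s).\tag{1}$$
The return is $J_{r,P}(\pi)=H\langle d^\pi_P,r\rangle$. We omit $P$ when $P=P^o$.

**Offline RL:** The data are $N$ independent pairs $(x_i,s_i')$ with $x_i\sim\mu$ and $s_i'\sim P^o_{x_i}$. We measure coverage by
$$C_\pi=\max_x\frac{d^\pi(x)}{\mu(x)},\qquad L_\pi=\sum_x\frac{d^\pi(x)}{\mu(x)}.$$
Always $1\le C_\pi\le L_\pi$. If $\pi$ is deterministic, then $L_\pi\le SC_\pi$.

A *learner* maps the data, $\gamma$, $d_0$ and $r$ to a policy $\hat\pi_r$. Its random seed is counted as part of the data. It is *$(\epsilon,\delta,C)$-reward-free* if, for every $(P^o,\mu,d_0)$, with probability at least $1-\delta$,
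$$J_r(\pi)-J_r(\hat\pi_r)\le\epsilon\quad\text{for all }r\text{ and all deterministic }\pi\text{ with }C_\pi\le C.$$

**Robust Markov Decision Process (RMDP):** The robust value of a policy is its smallest value over a set $\mathcal P$ of models. The set is *rectangular* if $\mathcal P=\prod_x\mathcal P_x$. Robust Q-iteration then yields an *optimal robust policy*, which maximizes the robust value at every state at once (Iyengar, 2005).

## 3 Cut-Robust Linear Programming (CRLP) Algorithm

In this section we define the uncertainty set and the algorithm, and state their guarantees.

Let $n_x$ count the samples at $x$. Let $\widehat P_x$ be their empirical next-state distribution, chosen arbitrarily if $n_x=0$. Put
$$\Lambda=3S+\log(2/\delta),\qquad t_B=\Lambda+|B|\log A .$$
The **cut uncertainty set** $\widehat{\mathcal P}$ consists of the models $P$ such that, for all $B\subseteq\mathcal X$ and $V\in[0,1]^{\mathcal S}$,
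$$\Big|\sum_{x\in B}n_x(\widehat P_x-P_x)V\Big|\le3\sqrt{t_B\sum_{x\in B}n_x\mathrm{Var}_{P_x}(V)}+t_B.\tag{2}$$
This is a variance-sensitive ball in the cut norm of Frieze and Kannan (1999). Each row may be as inaccurate as in DRQI, but many rows cannot err in the same direction.

We do not optimize over $\widehat{\mathcal P}$ directly. Call $q\in\mathbb R_+^{\mathcal X}$ a *subflow* if it vanishes on unvisited pairs and
$$q(s)\le(1-\gamma)d_0(s)+\gamma\sum_xq(x)\widehat P_x(s)\quad\text{for all }s.\tag{3}$$
Its policy is $\pi_q(a|s)=q(s,a)/q(s)$, chosen arbitrarily if $q(s)=0$. Its *load* is
$$\kappa(q)=\Lambda\max_x\frac{q(x)}{n_x}+\log A\sum_x\frac{q(x)}{n_x}.$$

> **Algorithm 1 (CRLP)**
>
> 1. **Input:** data, $\delta$, $\gamma$, $d_0$, $r$.
> 2. For $\lambda=1,\frac12,\dots,2^{-\lceil\log_2N\rceil}$, let $q_\lambda$ maximize $\langle q,r\rangle$ over subflows with $H\kappa(q)\le\lambda^2$.
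> 3. Choose the $\lambda$ that maximizes $\langle q_\lambda,r\rangle-8\lambda$.
> 4. **Output:** $\hat\pi_r=\pi_{q_\lambda}$.

With one extra variable for the maximum, each problem in step 2 is a linear program with $O(N+S)$ nonzero coefficients.

**Theorem 1.** *With probability at least $1-\delta$, we have $P^o\in\widehat{\mathcal P}$ and, simultaneously for all $\gamma$, $d_0$, $r$ and $\pi$,*
$$J_r(\hat\pi_r)\ \ge\ \min_{P\in\widehat{\mathcal P}}J_{r,P}(\hat\pi_r)\ \ge\ J_r(\pi)-30\sqrt{\frac{H^3(C_\pi\Lambda+L_\pi\log A)}{N}}.$$
*In particular, CRLP is $(\epsilon,\delta,C)$-reward-free with*
$$N=O\Big(\frac{C\,(S\log A+\log(1/\delta))}{(1-\gamma)^3\epsilon^2}\Big).$$

It follows that the exact max-min policy for $\widehat{\mathcal P}$ has the same guarantee. The bound is informative when $N$ is of order $S$, where every empirical row may be at total variation distance nearly one from the truth.

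*Proof Sketch.* For a fixed $B$, Bernstein's bound defines a norm on $\mathbb R^{\mathcal S}$. A single net of size $5^S$ in that norm proves (2) without logarithmic losses. Integrating (2) over the level sets of $q(x)/n_x$ bounds the $q$-weighted model error in terms of $\kappa(q)$. A variance argument then shows that $\pi_q$ delivers the flow $q$, up to mass $8\sqrt{H\kappa(q)}$, in every model of $\widehat{\mathcal P}$.

It remains to find a good feasible point. The occupancy of $\pi$ in the empirical model need not be feasible, since sampling noise can overload a rare state. We therefore discard flow wherever it exceeds $d^\pi$. The lost mass is controlled by the model error on one data-dependent stopping value, to which (2) applies. ∎

The same event covers objectives that are not linear in the occupancy measure.

**Corollary 1.** *On the event of Theorem 1, let $F:\mathbb R_+^{\mathcal X}\to\mathbb R$ be any function that is $1$-Lipschitz in $\ell_1$. Maximize $F(q)+\|q\|_1-16\lambda$ over the pairs $(\lambda,q)$ feasible in Algorithm 1, and let $\hat\pi=\pi_q$. Then, for every $\pi$,*
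$$F(d^\pi)-F(d^{\hat\pi})\le60\sqrt{H(C_\pi\Lambda+L_\pi\log A)/N}.$$

For concave $F$ these are convex programs. Examples include matching a target distribution and maximizing the minimum of any number of rewards.

Keeping only the constraints with $|B|=1$ in (2) gives a rectangular set. It improves the $H^4$ of DRQI to $H^3$.

**Corollary 2.** *On the same event, the optimal robust policy for this rectangular set has return at least $J_r(\pi)-18\sqrt{H^3L_\pi(\Lambda+\log A)/N}$, for all $r$ and $\pi$.*

## 4 The Statistical Cost of Dynamic Programming

In this section we show that the factor $S$ between Theorem 1 and Corollary 2 is necessary. We first define the class of algorithms concerned.

**Definition 1 (Bellman's principle).** A learner *obeys Bellman's principle* if the following holds for every model, every dataset it can generate, and every state $s$. Whenever two rewards agree at all states reachable from $s$, including $s$, and both vanish at a common absorbing state, the learner outputs the same action distribution at $s$ for both.

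The decision at $s$ may depend arbitrarily on the whole dataset and on $d_0$. No pessimism, monotonicity or computational bound is assumed.

The definition covers value iteration whose backup at $x$ reads the value function only at the observed successors of $x$. This includes Hoeffding and Bernstein penalties of any size. It also covers DRQI with any $f$-divergence balls around $\widehat P$, any reward-independent radii, and the full simplex at unvisited pairs. There the adversary can send all mass outside the observed successors to the absorbing state of value zero. The same holds for the set in Corollary 2.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $S\ge2000$, $A=3$, $C\ge12$, $\gamma\ge\frac12$, $\epsilon\le\frac1{1600}$ and $\delta\le\frac1{16}$, and put*
$$N_0=\frac{CH^3(S+\log(1/\delta))}{\epsilon^2}.$$

*(a) Every $(\epsilon,\delta,C)$-reward-free learner needs $N\ge cN_0$.*

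*(b) Every such learner that obeys Bellman's principle needs $N\ge cN_0\min\{S/\log S,\ 2^H\}$.*

*(c) Consider any rule that builds a rectangular set without using the reward. Suppose that, for every $(P^o,\mu,d_0)$, the set contains $P^o$ with probability at least $1-\delta$. If $N<cN_0S$, there is an instance with one fixed reward and a deterministic optimal policy with $C_{\pi^*}\le C$ on which the optimal robust policy is more than $\epsilon$-suboptimal with probability at least $\frac12$.*

Part (c) applies to all four confidence sets of Panaganti et al. (2023), so no sharper analysis of those sets can remove their second factor of $S$.

*Proof Sketch.* We build $k$ states, called gates, each offering a gamble with about $S$ outcomes. There are too few samples at one gate to judge its gamble for all rewards. A learner that must be safe at that gate therefore has to refuse most gambles, including good ones.

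A butterfly network precedes the gates, and the reward marks routes through it. Some rewards spread the routes evenly over the gates. Others funnel all routes into one gate. The two cases look the same from every individual starting state. A learner obeying Bellman's principle must be cautious because of the funnels, and so it loses on the evenly spread rewards. CRLP distinguishes the two cases through the load. ∎

## 5 Conclusion

Under single-policy concentrability, learning for all rewards has the same minimax cost as learning for one, up to a factor $\log A$. A confidence set for the model attains this cost when it couples the states, while dynamic programming loses nearly a factor of $S$. Our results are tabular. Extending them to function approximation, and removing the $\log S$ in Theorem 2(b), are left open.

---

# Supplementary Materials

## A Useful Technical Results

**Lemma 1** (Bernstein and Chernoff bounds; Boucheron et al., 2013, Chapter 2). *Let $\xi_i$ be independent and centered, with $|\xi_i|\le b$ and total variance $v$. Then $\mathbb P(\sum_i\xi_i>\sqrt{2vt}+bt/3)\le e^{-t}$. If $Y$ is binomial, then $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$.*

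**Lemma 2** (Volumetric bound). *The unit ball of any norm on $\mathbb R^S$ contains a $\frac12$-net, in that norm, of size at most $5^S$.*

**Lemma 3** (Change of measure). *If $\mathbb Q(E)\le p<1$, then $\mathbb P(E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/\log(1/p)$.*

This follows from the data processing inequality applied to the indicator of $E$.

**Lemma 4.** *Let $\nu$ be uniform on $\{\pm1\}^\ell$. If two sets $T,T'$ are at Hamming distance at least $h$, then $\nu(T)\nu(T')\le e^{-h^2/\ell}$.*

*Proof.* Let $a$ be the mean distance to $T$. The bounded differences inequality gives $\nu(T)\le e^{-2a^2/\ell}$ and $\nu(T')\le e^{-2(h-a)_+^2/\ell}$. Finally, $a^2+(h-a)_+^2\ge h^2/2$. ∎

## B Proofs for Cut-Robust Linear Programming

We first define the event of Theorem 1. It does not involve $\gamma$, $d_0$, $r$ or $\pi$, and the rest of this appendix is deterministic. Let $G=\{x:n_x>N\mu(x)/2\}$.

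**Proposition 1.** *With probability at least $1-\delta$, we have $P^o\in\widehat{\mathcal P}$, and $\mu(B)\le8t_B/N$ for every $B\subseteq G^c$.*

*Proof.* We will use
$$\sum_Be^{-t_B}=e^{-\Lambda}(1+1/A)^{SA}\le e^{-2S}\delta/2.\tag{4}$$
Condition on $x_1,\dots,x_N$ and fix $B$. Define a linear functional and a norm on $\mathbb R^{\mathcal S}$ by
$$Z(V)=\sum_{i:x_i\in B}\big(V(s_i')-P^o_{x_i}V\big),\qquad\|V\|_B=\sqrt{2t_B\sum_{x\in B}n_x\mathrm{Var}_{P^o_x}(V)}+\tfrac23t_B\|V\|_\infty.$$
Take the net of Lemma 2 for this norm. By Lemma 1, $Z\le1$ on the whole net, except with probability $5^Se^{-t_B}$. On that event, the supremum $M$ of $Z$ over the unit ball satisfies $M\le1+M/2$. Hence $|Z(V)|\le2\|V\|_B$ for all $V$.

For $V\in[0,1]^{\mathcal S}$, apply this bound to $V-\frac12$. The shift changes neither $Z$ nor the variances, so (2) follows. By (4) and $5<e^2$, the total failure probability over $B$ is at most $\delta/2$.

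Next, if $N\mu(B)>8t_B$, Lemma 1 gives $\mathbb P(\sum_{x\in B}n_x\le N\mu(B)/2)\le e^{-t_B}$. By (4), with probability at least $1-\delta/2$ no such $B$ is contained in $G^c$. ∎

For a subflow $q$ and a model $P$, write
$$E(V)=\sum_xq(x)(\widehat P_x-P_x)V,\qquad v(V)=\sum_xq(x)\mathrm{Var}_{P_x}(V).$$
We call $q$ *$\kappa$-accurate for $P$* if
$$|E(V)|\le3\sqrt{\kappa\,v(V)}+\kappa\quad\text{for all }V\in[0,1]^{\mathcal S}.\tag{5}$$

**Lemma 5.** *Every subflow $q$ is $\kappa(q)$-accurate for every $P\in\widehat{\mathcal P}$.*

*Proof.* Put $w(x)=q(x)/n_x$ and $B_h=\{x:w(x)>h\}$. Integrate (2) for $B_h$ over $0\le h<\max w$. The signed left side integrates to $E(V)$, and the variance sum integrates to $v(V)$. Also $\int t_{B_h}\,dh=\kappa(q)$. The Cauchy–Schwarz inequality gives (5). ∎

The next lemma shows that an accurate subflow is delivered by its policy. It adapts the total variance argument of Azar et al. (2013).

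**Lemma 6.** *If a subflow $q$ is $\kappa$-accurate for $P$, then $\|q\|_1\le1$ and $\|(q-d_P^{\pi_q})_+\|_1\le8\sqrt{H\kappa}$.*

*Proof.* The slacks in (3) sum to $(1-\gamma)(1-\|q\|_1)$. Thus $\|q\|_1\le1$, and the total slack is at most $1-\gamma$.

Let $d=d_P^{\pi_q}$ and $f=\mathbf 1\{q>d\}$. Define the $[0,1]$-valued functions $Q$ and $V$ by
$$Q(x)=(1-\gamma)f(x)+\gamma P_xV,\qquad V(s)=\sum_a\pi_q(a|s)Q(s,a).$$
Then $d_0V=\langle d,f\rangle$ and $\sum_sq(s)V(s)=\langle q,Q\rangle$. Multiplying (3) by $V(s)$ and summing gives
$$\|(q-d)_+\|_1=\langle q-d,f\rangle\le H\gamma E(V).\tag{6}$$

To bound $v=v(V)$, use the bound on the total slack and then Jensen's inequality twice:
$$\gamma\sum_xq(x)\widehat P_x(V^2)\le\frac1H+\sum_sq(s)V(s)^2\le\frac1H+\langle q,Q^2\rangle\le\frac2H+\gamma\sum_xq(x)(P_xV)^2 .$$
Hence $\gamma v\le2/H+\gamma|E(V^2)|$. Squaring is $2$-Lipschitz on $[0,1]$, so $v(V^2)\le4v$. By (5),
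$$|E(V^2)|\le6\sqrt{\kappa v}+\kappa\le v/2+19\kappa .$$
Therefore $\gamma v\le4/H+38\kappa$.

Put $b=\sqrt{H\kappa}$. By (5), the right side of (6) is at most $3b\sqrt{4+38b^2}+b^2$. This is at most $8b$ when $b\le\frac18$. When $b>\frac18$, the claim follows from $\|q\|_1\le1$. ∎

We now construct a subflow that lies below a given true occupancy measure and retains most of its mass.

**Lemma 7.** *For every policy $\pi$ there is a subflow $q\le d^\pi\mathbf 1_G$ such that, whenever $q$ is $\kappa$-accurate for $P^o$,*
$$\|d^\pi-q\|_1\le H\,d^\pi(G^c)+3\sqrt{H\kappa}+H\kappa .$$

*Proof.* Write $d=d^\pi$ and $P=P^o$. For $\rho\in\prod_s[0,d(s)]$, let $q_\rho(s,a)=\rho(s)\pi(a|s)\mathbf 1_G(s,a)$. By Brouwer's theorem, some $\rho$ satisfies
$$\rho(s)=\min\Big\{d(s),\ (1-\gamma)d_0(s)+\gamma\sum_xq_\rho(x)\widehat P_x(s)\Big\}\quad\text{for all }s.$$
Then $q=q_\rho$ is a subflow, and $q\le d\mathbf 1_G$. Let $K=\{s:\rho(s)=d(s)\}$. By (1),
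$$d(s)-\rho(s)=\gamma\sum_x\big(d(x)P_x(s)-q(x)\widehat P_x(s)\big)\quad\text{for }s\notin K.\tag{7}$$

Let $U$ be the normalized discounted time that $\pi$ spends before hitting $K$. That is,
$$R(x)=1-\gamma+\gamma P_xU,\qquad U(s)=\mathbf 1\{s\notin K\}\sum_a\pi(a|s)R(s,a).$$
Both functions take values in $[0,1]$. We have
$$d(x)-q(x)\le(d(s)-\rho(s))\pi(a|s)+d(x)\mathbf 1_{G^c}(x).$$
Both $d-\rho$ and $U$ vanish on $K$. Multiplying by $R(x)$, summing, and using (7) gives
$$\langle d-q,R\rangle\le d(G^c)+\sum_s(d(s)-\rho(s))U(s)=d(G^c)+\gamma\sum_x\big(d(x)P_xU-q(x)\widehat P_xU\big).$$
Substituting the definition of $R$ on the left, we obtain
$$(1-\gamma)\|d-q\|_1\le d(G^c)-\gamma E(U).\tag{8}$$

By (1) and Jensen's inequality,
$$\gamma\sum_xd(x)P_x(U^2)\le\sum_sd(s)U(s)^2\le\langle d,R^2\rangle\le1-\gamma+\gamma\sum_xd(x)(P_xU)^2.$$
Since $q\le d$, this gives $\gamma v(U)\le1/H$. Applying (5) in (8) completes the proof. ∎

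**Proof of Theorem 1.** Work on the event of Proposition 1. Fix $\gamma,d_0,r,\pi$, and put
$$y=\sqrt{H(C_\pi\Lambda+L_\pi\log A)/N}.$$
Returns lie in $[0,H]$, so we may assume $y<1/30$.

Integrate $\mu(B)\le8t_B/N$ over the sets $B=\{x\in G^c:d^\pi(x)/\mu(x)>h\}$ for $0\le h<C_\pi$. This gives $H\,d^\pi(G^c)\le8y^2$.

The subflow $q$ of Lemma 7 satisfies $q(x)/n_x\le2d^\pi(x)/(N\mu(x))$, so $H\kappa(q)\le2y^2$. Lemmas 5 and 7 now give
$$\|d^\pi-q\|_1\le3\sqrt2\,y+10y^2\le6y.\tag{9}$$

Since $y\ge1/N$, the grid contains some $\lambda\in[\sqrt2y,2\sqrt2y]$, and $q$ is feasible for it. The pair $(\hat\lambda,\hat q)$ selected by the algorithm therefore satisfies
$$\langle\hat q,r\rangle-8\hat\lambda\ge\langle d^\pi,r\rangle-6y-16\sqrt2\,y\ge\langle d^\pi,r\rangle-30y .$$
For every $P\in\widehat{\mathcal P}$, Lemmas 5 and 6 give $\langle d_P^{\hat\pi_r},r\rangle\ge\langle\hat q,r\rangle-8\hat\lambda$. Multiplying by $H$ proves the bound. The sample complexity follows from $L_\pi\le SC_\pi$ for deterministic $\pi$. ∎

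**Proof of Corollary 1.** The left side is at most $2$, so we may again assume $y<1/30$. Every feasible pair $(\lambda,q')$ satisfies
$$\|q'-d^{\pi_{q'}}\|_1=2\|(q'-d^{\pi_{q'}})_+\|_1+1-\|q'\|_1\le16\lambda+1-\|q'\|_1.$$
Hence $F(d^{\hat\pi})$ is at least the optimal objective minus one. By (9), the pair $(\lambda,q)$ from the preceding proof makes this quantity at least $F(d^\pi)-12y-32\sqrt2\,y\ge F(d^\pi)-60y$. ∎

**Proof of Corollary 2.** Put $\bar y=\sqrt{HL_\pi(\Lambda+\log A)/N}\ge y$. We may assume $\bar y<1/18$, and then (9) still holds.

Sum the singleton constraints with weights $q(x)/n_x$. By Cauchy–Schwarz, $q$ is $(2\bar y^2/H)$-accurate for every model in the rectangular set. By Lemma 6 and (9), the robust return of $\pi_q$ is at least $J_r(\pi)-(6+8\sqrt2)H\bar y$. The optimal robust policy has at least this robust return, and the set contains $P^o$. ∎

## C Results and Proofs of the Lower Bounds

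All three parts of Theorem 2 rest on the following lemma. It says that a rule which refuses every bad gamble must also refuse most good ones.

**Lemma 8.** *Let $\ell\ge400$, $\delta\le\frac1{16}$ and $m=\max\{\ell,\log(1/\delta)\}$. Let the law of the data be indexed by $\sigma=(\sigma^1,\dots,\sigma^k)$, with $\sigma^i\in\{\pm1\}^\ell$. Assume that changing one $\sigma^i$ changes this law by at most $m/1000$ in KL divergence.*

*For $i\le k$ and $\tau\in\{\pm1\}^\ell$, let $\theta_i(\tau)\in[0,1]$ be a function of the data. Assume that, for each $\sigma$ and $i$, with probability at least $1-\delta$,*
$$\theta_i(\tau)<\tfrac12\quad\text{for all }\tau\text{ with }\langle\sigma^i,\tau\rangle<-\ell/2.\tag{10}$$
*Then there are fixed $\sigma$ and $\tau$ for which, with probability at least $\frac12$, at least half of the indices $i$ satisfy*
$$\theta_i(\tau)<\tfrac12\quad\text{and}\quad\langle\sigma^i,\tau\rangle\ge-\ell/8.\tag{11}$$

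*Proof.* By Markov's inequality and averaging, it suffices to find a distribution of $(\sigma,\tau)$ under which (11) fails with probability at most $\frac14$ for each $i$.

*Case $m=\log(1/\delta)$.* Fix $\tau$ and take $\sigma^i=\tau$ for all $i$. If $\sigma^i$ is replaced by $-\tau$, the event $\theta_i(\tau)\ge\frac12$ has probability at most $\delta$. By Lemma 3, its probability under $\sigma$ is at most $(m/1000+\log2)/m\le\frac14$.

*Case $m=\ell$.* Draw $\tau$ and all $\sigma^i$ independently from the uniform measure $\nu$. Define the data-dependent sets
$$T=\{\tau':\theta_i(\tau')\ge\tfrac12\},\qquad W=\{\sigma':\langle\sigma',\tau'\rangle\ge-\ell/2\ \text{ for all }\tau'\in T\}.$$
The sets $T$ and $-W$ are at Hamming distance at least $\ell/4$. Lemma 4 gives $\nu(T)\nu(W)\le e^{-\ell/16}$.

Consider the event $\mathcal E=\{\nu(T)\ge\frac1{16},\ \sigma^i\in W\}$. If $\sigma^i$ were independent of the data, its probability would be at most $16e^{-\ell/16}$. The mutual information between $\sigma^i$ and the data is at most $\ell/1000$, by conditioning on the other $\sigma^j$ and using convexity of KL. Lemma 3 gives
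$$\mathbb P(\mathcal E)\le\frac{\ell/1000+\log2}{\ell/16-\log16}\le\frac1{16}.$$

By (10), $\mathbb P(\sigma^i\notin W)\le\frac1{16}$, so $\mathbb P(\nu(T)\ge\frac1{16})\le\frac18$. Since $\tau$ is independent of the data, $\mathbb P(\tau\in T)=\mathbb E\,\nu(T)\le\frac3{16}$. Finally, Hoeffding's inequality gives $\mathbb P(\langle\sigma^i,\tau\rangle<-\ell/8)\le e^{-\ell/128}\le\frac1{16}$. ∎

We now construct the instances. The paired outcomes follow the idea of Jin et al. (2020), and the self-loop follows Azar et al. (2013).

**Parameters.** Let $\ell=\lfloor S/5\rfloor$ and $\alpha=1600\epsilon/H\le\frac12$. The depth $D$ and the number of gates $k$ are as follows.

- In (a), $D=0$ and $k=1$.
- In (b), $D$ is the largest integer with $2^D(D+1)\le S/2$ and $D+1\le H$, and $k=2^D$. Then $k\ge\frac14\min\{S/\log_2S,\ 2^H\}$.
- In (c), $D=0$ and $k=\lfloor S/2\rfloor$.

**States.** There are layers $0,\dots,D$ with $k$ nodes each. The nodes of layer $0$ are *inputs*, and $d_0$ is uniform on them. The nodes of layer $D$ are *gates*. All other states are absorbing: a sink $z$, prize states $(j,\pm)$ for $j\le\ell$, and at least one unreachable spare state.

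**Transitions.** Action $0$ leads from every node to $z$. When $D>0$, label the nodes of each layer by $\{0,1\}^D$. At a node of layer $t-1$, action $1+b$ leads to the node of layer $t$ obtained by setting bit $t$ to $b\in\{0,1\}$.

At gate $i$, action $2$ also leads to $z$, and action $1$ is the *gamble*. The gamble stays at $i$ with probability $\gamma$ and moves to $(j,\pm)$ with probability
$$(1-\gamma)\frac{1\pm\alpha\sigma^i_j}{2\ell}.$$

**Data.** The distribution $\mu$ gives mass $1/(Ck)$ to each gamble. It spreads mass $\frac14$ uniformly over the other node-action pairs, and mass $\frac14$ uniformly over the pairs $((j,\pm),0)$. The remaining mass, at least $\frac14$, is on $(z,0)$.

Changing one $\sigma^i$ changes the law of the data in KL divergence by at most
$$\frac{N}{CkH}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3N\alpha^2}{CkH}.$$
For a small enough universal $c'$, this is at most $m/1000$ whenever
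$$N\le c'kN_0.\tag{12}$$

**Rewards.** A reward is specified by $\tau\in\{\pm1\}^\ell$ and a *signpost* $\omega\in\{0,1\}$ at each node that is not a gate.

- At such a node, action $1+\omega$ pays $\frac12$ and action $2-\omega$ pays $0$.
- Every action leading to $z$, including those at $z$, pays $\frac12$.
- A gamble pays $\frac12-\frac\gamma4(1-\frac\alpha4)$.
- State $(j,\pm)$ pays $\frac34\pm\frac14\tau_j$.
- Spare states pay $0$ in (a) and (b), and $\frac12$ in (c).

Following the signposts from an input traces its *route* to a gate.

**Values.** We measure values relative to $H/2$, which amounts to subtracting $\frac12$ from all rewards. The value $\Delta_i$ of always gambling at gate $i$ satisfies
$$\Delta_i=-\frac\gamma4\Big(1-\frac\alpha4\Big)+\gamma^2\Delta_i+\frac\gamma4\Big(1+\frac{\alpha\langle\sigma^i,\tau\rangle}\ell\Big).$$
Hence
$$\gamma^D\Delta_i=g\Big(\frac14+\frac{\langle\sigma^i,\tau\rangle}{\ell}\Big),\qquad g=\frac{\gamma^{D+1}\alpha}{4(1-\gamma^2)}.\tag{13}$$
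Since $\gamma^D\ge\frac14$ and $\frac13\le\frac\gamma{1+\gamma}\le\frac12$, we have $g\ge33\epsilon$ and $|\Delta_i|\le250\epsilon\le\frac12$.

Let the route of input $u$ end at gate $i$, and suppose that a policy $\pi$ follows the whole route with probability $p$. Define
$$\eta_u=p\cdot\frac{(1-\gamma^2)\pi(1|i)}{1-\gamma^2\pi(1|i)}\in[0,1].$$
This number depends only on $\pi$ and the route. Exiting to $z$ has value $0$. Disobeying a signpost costs $\frac12$, and the value afterwards is at most $\frac12$. Therefore
$$V^\pi(u)\le\eta_u\,\gamma^D\Delta_i.\tag{14}$$

**Comparators.** Suppose that the routes are node-disjoint. Let $\pi^*$ follow a route and gamble when its gate has $\Delta_i>0$, and take action $0$ everywhere else. By (14), $\pi^*$ is optimal from every input.

Its occupancy is at most $1/k$ on a gamble, $1/(Hk)$ on any other node-action pair, and $3/(4\ell)$ on a prize state. The ratios to $\mu$ are at most $C$, $12(D+1)/H$ and $6$, and the ratio at $z$ is at most $4$. Thus $C_{\pi^*}\le C$. The policy that always takes action $0$ is covered in the same way.

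**Proof of Theorem 2(b).** Assume (12), and consider a reward-free learner that obeys Bellman's principle. We compare two laws for the signposts.

*The spread law.* Pair the nodes of layer $t-1$ that differ only in bit $t$. Independently for each pair, assign the signposts $(0,1)$ or $(1,0)$ with equal probability. Each layer is then mapped bijectively onto the next, so the routes are node-disjoint.

*The funnel law for gate $i$.* A node of layer $t-1$ whose first $t-1$ bits agree with those of $i$ receives signpost $i_t$. All other signposts are independent and uniform. Every route then ends at $i$.

Fix an input $u$. A node of layer $t-1$ is reachable from $u$ exactly when its bits $t,\dots,D$ agree with those of $u$. At most one node of each pair is therefore reachable. Under the spread law, the reachable signposts are independent and uniform, so the route of $u$ ends at a uniform gate.

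Conditioning on that gate being $i$ fixes the signposts on the unique path from $u$ to $i$, and leaves the other reachable signposts independent and uniform. This is exactly their distribution under the funnel law for $i$.

Fix the data and $\tau$, and compute $\eta_u$ for the learner's output. By Definition 1, it depends only on the signposts reachable from $u$. We may therefore define
$$\theta_i(\tau)=\frac1k\sum_u\mathbb E_{\mathrm{spread}}[\eta_u\mid\text{the route of }u\text{ ends at }i]=\frac1k\sum_u\mathbb E_{\mathrm{funnel}\,i}[\eta_u].$$

We check (10) on the learner's success event. If $\langle\sigma^i,\tau\rangle<-\ell/2$, then $\gamma^D\Delta_i<-g/4$ by (13). For each funnel reward, compare the learner with the policy that always takes action $0$, whose value is $0$. Averaging (14) over the funnel law gives $\theta_i(\tau)g/4\le\epsilon$. Hence $\theta_i(\tau)<\frac12$.

Now take $\sigma$ and $\tau$ from Lemma 8. By (14), the learner's loss against $\pi^*$, averaged over the spread law, is at least
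$$\frac1k\sum_i\gamma^D\big((\Delta_i)_+-\theta_i(\tau)\Delta_i\big).\tag{15}$$
Every term is nonnegative, and each term satisfying (11) is at least $g/16$. With probability at least $\frac12$, the average (15) is therefore at least $g/32>\epsilon$. On that event some spread reward violates the guarantee. This contradicts $\delta\le\frac1{16}$, so (12) must fail. ∎

**Proof of Theorem 2(a).** Repeat the preceding proof with $D=0$ and $k=1$. There are no signposts, so the two laws coincide and Definition 1 is not needed. ∎

**Proof of Theorem 2(c).** Assume (12). Here the inputs are the gates. Let $\theta_i(\tau)$ be the number $\eta_i$ for the optimal robust policy under reward $\tau$.

Before the shift by $\frac12$, action $0$ pays at least $\frac12$ at every state. The policy that always takes it therefore has nonnegative relative value at every state of every model. By rectangularity, the optimal robust policy has nonnegative relative robust value at every gate.

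On the event that the set contains $P^o$, the same is true of its actual value. This event does not depend on $\tau$. By (14), on this event $\theta_i(\tau)=0$ whenever $\Delta_i<0$, which proves (10).

Lemma 8 now supplies a fixed $\sigma$ and a fixed reward $\tau$. With probability at least $\frac12$, the loss bound (15) is at least $g/32>\epsilon$. Since $k=\lfloor S/2\rfloor$, this proves the claim. ∎
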